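# The recurrent random perceptron and the action limit of i.i.d. matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an $N\times N$ matrix with independent $N(0,1/N)$ entries. We determine the quenched pressure of systems whose energy depends on the joint empirical law of the spins $x_i$ and their local fields $(Gx)_i$. The spins take finitely many values in $\mathbb R^k$, with $k$ fixed. For a quadratic penalty and a prescribed law of spins and target fields, the limit is a min–max formula. For an arbitrary Lipschitz functional of the joint law, it is a limit of such formulas. We deduce that normalized matrices with centered i.i.d. entries, Gaussian or bounded, converge almost surely in the sense of action convergence, and we identify the limiting profiles. This answers a question of Backhausz and Szegedy.

## 1 Introduction and statement

A perceptron keeps two populations apart: the coordinates that carry spins, and the patterns whose responses are scored. In a recurrent network they coincide. Site $i$ holds a spin $x_i$, receives the field $(Gx)_i$, and is scored on the pair. Questions about fixed points, cycles, and the best input to a network that reuses its weights all have this form. We compute the pressure of such systems without assuming convexity or symmetry of the score. This also determines which joint laws of spins and fields a large random matrix can produce.

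Fix $k\ge1$. Unless stated otherwise, $G=G_N$ has independent $N(0,1/N)$ entries. A dot denotes the Euclidean or Frobenius product, $|\cdot|$ its norm, and $\|\cdot\|$ the operator norm. For $x,y\in\mathbb R^{N\times k}$, the *type* $\hat\mu(x,y)$ is the empirical law of the rows $(x_i,y_i)$. For a type $\nu$ and $\beta>0$, put
$$Z_N(\nu)=\sum_{(x,y):\ \hat\mu(x,y)=\nu}\exp\Big(-\frac\beta2|y-Gx|^2\Big).$$

Let $\mathcal Q$ be the set of nondecreasing paths from $[0,1]$ to the positive semidefinite $k\times k$ matrices, and write $(h,q)=\int_0^1h(u)\cdot q(u)\,du$. A path $q$ is *$n$-step* if it equals a constant $q_j$ on each $[j/n,(j+1)/n)$ and $q(1)=q_{n-1}$. Set $q_{-1}=0$.

Let $\mu$ be a probability law with finite support $\mathcal A\subset\mathbb R^k\times\mathbb R^k$. Given $n$-step paths $h,q$, take independent centered Gaussian vectors $\xi_j,z_j$, for $0\le j<n$, with covariances $h_j-h_{j-1}$ and $q_j-q_{j-1}$. Let $\xi,z$ be their sums. For $w:\mathcal A\to\mathbb R$, define
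$$X_{n-1}=\log\sum_{(x,y)\in\mathcal A}\exp\Big(w(x,y)+\xi\cdot x-\frac12x\cdot h(1)x-\frac\beta2|y-z|^2\Big),$$
$$X_{j-1}=\frac nj\log\mathbb E_{\xi_j,z_j}e^{jX_j/n},\qquad \Psi(w,h,q)=\mathbb EX_0 .$$
The estimate (3.1) below extends $\Psi$ to all paths. With $D_\mu=\int xx^\top d\mu$, set
$$\Psi_\mu(h,q)=\inf_w\{\Psi(w,h,q)-\mu(w)\},\qquad 
\mathcal P_\beta(\mu)=\min_{q\in\mathcal Q,\ q(1)=D_\mu}\ \sup_{h\in\mathcal Q}\Big\{\Psi_\mu(h,q)+\frac12(h,q)\Big\}.$$

**Theorem 1.** *Let $\mu_N\to\mu$ be types supported in a fixed finite set. For every $\beta>0$, almost surely and in expectation,*
$$N^{-1}\log Z_N(\mu_N)\longrightarrow\mathcal P_\beta(\mu).$$

Theorem 1 determines the pressure for general energies. Let $\mathrm d$ be the transport distance with cost $\min(1,|\cdot|)$, which metrizes weak convergence. Call $(G_N)$ *admissible* if the entries of $\sqrt N G_N$ are i.i.d. with a fixed law that is either standard Gaussian, or bounded with mean zero and variance one.

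**Theorem 2.** *Let $(G_N)$ be admissible, let $\Sigma\subset\mathbb R^k$ be finite, and let $\mathcal U$ be a weakly continuous function of a law on $\Sigma\times\mathbb R^k$. Then*
$$\frac1N\log\sum_{x\in\Sigma^N}\exp\big(N\mathcal U(\hat\mu(x,Gx))\big)$$
*converges almost surely to a constant that does not depend on the entry law. If $\mathcal U$ is Lipschitz for $\mathrm d$, this constant is*
$$\lim_{\beta\to\infty}\ \sup_\mu\Big\{\mathcal U(\mu)+\mathcal P_\beta(\mu)-\frac k2\log(2\pi\beta)\Big\},\tag{1.1}$$
*where $\mu$ ranges over finitely supported laws on $\Sigma\times\beta^{-1}\mathbb Z^k$.*

In particular, the pressure exists for every energy $\sum_i\phi(x_i,(Gx)_i)$ with $\phi$ bounded and continuous.

The *$k$-profile* of a matrix is
$$\mathcal S_k(G)=\{\hat\mu(x,Gx):x\in[-1,1]^{N\times k}\}.$$
A sequence of matrices is *action convergent* if, for every $k$, its profiles converge in the Hausdorff distance associated with weak convergence [2]. For finitely supported $\mu$, put
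$$\mathcal E(\mu)=-\lim_{\beta\to\infty}2\beta^{-1}\mathcal P_\beta(\mu).$$

**Theorem 3.** *This limit exists, and $\sqrt{\mathcal E}$ extends to a $W_2$-Lipschitz function on laws with finite second moment. For admissible $(G_N)$, almost surely and for every $k$, the profiles $\mathcal S_k(G_N)$ converge in the Hausdorff distance of $\mathrm d$ to*
$$\mathcal S_k=\Big\{\nu\text{ on }[-1,1]^k\times\mathbb R^k:\ \int|y|^2d\nu<\infty,\ \mathcal E(\nu)=0\Big\}.$$

**Corollary 4.** *Let $(G_N)$ be admissible. Fix a horizon $T$, a Lipschitz map $f:\mathbb R\to[-1,1]$, and a continuous function $\psi$ on $[-1,1]^{T+1}$. Run the network $x^{t+1}=f(Gx^t)$, with $f$ applied coordinatewise. Then, almost surely,*
$$\max_{x^0\in[-1,1]^N}\frac1N\sum_i\psi(x_i^0,\dots,x_i^T)\longrightarrow
\max\big\{\nu(\psi):\nu\in\mathcal S_{T+1},\ x^{t+1}=f(y^t)\ \ \nu\text{-a.s. for }t<T\big\}.$$

Independence of $G_{ij}$ and $G_{ji}$ is used in the proofs. Symmetric matrices are not covered.

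**Earlier work on perceptrons and profiles.** Perceptron pressures originate in Gardner's storage problem [10]. Exact formulas for general bounded potentials were proved for spherical spins in [15], which is our starting point, and for Ising spins in [16]. There the spins are scalar, and the formula is the sum of a spin term and a pattern term. Chen and Mourrat [9] explain this form through a Hamilton–Jacobi equation whose initial condition splits into two summands, one of them convex. The potential $\phi(x_i,(Gx)_i)$ has no such splitting.

Projection pursuit asks for the possible laws of the fields alone; see [13]. A profile retains their joint law with the spins. Backhausz and Szegedy [2] introduced action convergence as a framework containing dense graph limits and local-global limits [11]. They proved almost sure convergence of normalized i.i.d. sign matrices along subsequences and left the full sequence open. Theorem 3 settles that question.

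**Gaussian spin-glass methods.** We use Ruelle's cascades [18], Mourrat's contact-point comparison [14] as adapted to perceptrons in [15], and the cavity scheme of Aizenman, Sims and Starr [1]. The identification of cavity limits as critical points follows Chen and Mourrat [8].

Free energies of nonconvex Gaussian Hamiltonians have recently been identified [4, 6, 7, 12]. One idea from that work is essential here: Chen, Ho and Issa [6] showed that prescribing the type makes the enriched free energy convex, which means concave in our sign convention. Lemma 7 is a finite-dimensional form of this property, for which we give a full proof. Log-concavity of the disorder given a Gibbs sample also appears in Ho's work [12].

**The difficulty and the method.** The energy $-\frac\beta2|y-Gx|^2$ is not a Gaussian process, and its log-partition function is not convex in $G$. We therefore cannot apply the concavity argument to the interacting system.

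We apply it after reducing to one site. At that stage the only term nonlinear in the disorder is $-\frac\beta2|z|^2$. It does not involve the spin, so it can be absorbed into the cascade weights. What remains is a linear Gaussian field acting on the pair $(x,y)$. Once the *joint* law of that pair is fixed, $\Psi_\mu(h,q)$ is concave in $h$.

The contact comparison gives the upper bound for each trial $q$. The cavity computation produces a pair $(h,q)$ that is asymptotically stationary in $h$, and concavity makes it an asymptotic maximizer. Both steps require overlaps to concentrate at each cascade level. We prove this by a martingale argument, without using ultrametricity.

**Plan.** Section 2 collects the cascade tools. Section 3 proves concavity, and Section 4 proves overlap concentration. Sections 5 and 6 give the two bounds in Theorem 1. Section 7 derives the other results.

## 2 Paths and cascade preliminaries

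We begin with a reduction. Suppose two types on a fixed finite set are at total variation distance $\delta$. A configuration of either type becomes one of the other after changing $\delta N$ sites. This changes the energy by at most $C(1+\|G\|^2)N\sqrt\delta$, and each image has at most $e^{CN\sqrt\delta}$ preimages. Hence
$$|\log Z_N(\nu)-\log Z_N(\nu')|\le C(1+\|G\|^2)N\sqrt\delta.\tag{2.1}$$
We may therefore assume in Sections 2–6 that $\mu_N$ is supported on $\mathcal A=\operatorname{supp}\mu$. Write $\sigma=(x,y)\in\mathcal A^N$ and $F_N=N^{-1}\mathbb E\log Z_N(\mu_N)$.

### 2.1 Marked cascades

Fix $n\ge3$ and put $\zeta_j=j/n$. Consider the infinitely branching tree of depth $n-1$. The edges below a vertex of depth $j-1$ receive weights $\tau_i^{-1/\zeta_j}$, where $\tau_1<\tau_2<\cdots$ are the arrival times of an independent unit Poisson process. The normalized products along paths are the leaf weights $v_\gamma$.

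Attach independent Gaussian marks to the vertices, with laws depending only on depth. The root mark includes $G$. A *cascade field with path $q$* is the sum, along the path to a leaf, of marks with covariances $q_j-q_{j-1}$.

Let $H(\gamma,\sigma)$ depend on $\gamma$ through the marks on its path. Put $Z=\sum_{\gamma,\sigma}v_\gamma e^{H}$, and let $\langle\cdot\rangle$ denote the Gibbs average over independent replicas. Define
$$X_{n-1}=\log\sum_\sigma e^H,\qquad X_{j-1}=\zeta_j^{-1}\log\mathbb Ee^{\zeta_jX_j},$$
where the expectation is over the depth-$j$ mark. Our energies have at most linear growth from above and quadratic growth from below in the nonroot marks, so these quantities are finite. The following standard facts are proved in [15, Section 2.1 and Lemma 2], following [17].

**Lemma 5.** *Given the root mark, $\log Z$ has mean $X_0$ and variance at most $C_n$. Up to relabeling, the Gibbs weights of the leaves again form the cascade. They are independent of the relabeled marks, which have the original root law and transition kernels tilted by $e^{\zeta_j(X_j-X_{j-1})}$. The depth $\ell=\ell_{12}$ of the last common vertex of two replicas is uniform on $\{0,\dots,n-1\}$ under $\mathbb E\langle\cdot\rangle$.*

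Thus one replica is generated by the tilted chain of marks, followed by $\sigma$. Write $E_j$ for conditional expectation given that chain through depth $j$. Given $\ell=j$, two replicas share the chain through depth $j$ and continue independently.

The *overlap path* of an observable $S$ with $N$ rows is the $n$-step path
$$q^S_j=N^{-1}\mathbb E\langle(E_jS)^\top E_jS\rangle.$$
Its $j$th value is the mean of $N^{-1}(S^1)^\top S^2$ given $\ell=j$. Since $E_jS$ is a martingale, this path is nondecreasing and bounded above by $N^{-1}\mathbb E\langle S^\top S\rangle$.

### 2.2 Gaussian differentiation

Suppose $H=H^0-\frac\beta2|y-u|^2$. Here $u$ is a centered Gaussian field with i.i.d. rows and bounded row covariance $c$, independent of $H^0$ and the weights. Put $a=\beta(y-u)$. Tilting a measure by a decreasing function of $|a|$ lowers every moment of $|a|$. Therefore
$$\mathbb E\langle|a|^m\rangle\le\sup_{\gamma,\sigma}\mathbb E|a(\gamma,\sigma)|^m .\tag{2.2}$$
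Along an affine family of covariances, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\log Z=\frac12\mathbb E\big\langle\dot c_{11}\cdot(a^\top a-\beta NI)-\dot c_{12}\cdot(a^1)^\top a^2\big\rangle.\tag{2.3}$$

Suppose next that $H$ contains $\xi(\gamma)\cdot x-\frac12h(1)\cdot x^\top x$, where the rows of $\xi$ are independent cascade fields with path $h$. Varying $h$ gives
$$\frac d{dt}\mathbb E\log Z=-\frac N2(\dot h,q^x).\tag{2.4}$$
Both formulas also hold as one-sided derivatives at the ends of a segment. To justify them, retain finitely many leaves and pass to the limit in the integrated identities. The bound (2.2) supplies uniform integrability.

### 2.3 Fluctuations and fresh fields

The gradient of $X_0$ in the standardized root variables is $E_0\nabla H$. In every system below, $\mathbb E\langle|\nabla H|^2\rangle=O(N)$. Lemma 5 and the Gaussian Poincaré inequality then give $\operatorname{Var}\log Z=O(N)$ for fixed $n$.

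Let $H$ contain a term $\theta Y$, and put $\varphi(\theta)=N^{-1}\mathbb E\log Z$. For small $s>0$,
$$\frac1N\mathbb E\big\langle|Y-\mathbb E\langle Y\rangle|\big\rangle\le\sqrt{\frac{\varphi''(\theta)}N}+\frac{\varphi(\theta+s)+\varphi(\theta-s)-2\varphi(\theta)}s+\frac{C_n}{s\sqrt N}.\tag{2.5}$$
The first term bounds the thermal fluctuation. For the other two, place the derivative of the convex function $\log Z$ between its two difference quotients.

The cavity step uses an unbounded version of [15, Lemma 3].

**Lemma 6.** *Consider a sequence of random probability measures, with positive one-replica weights $W,W'$ and uniformly bounded two-replica observables $T,T'$. Suppose $\mathbb E\langle W^2+\log^2W\rangle$ and its primed version are bounded. Suppose also that, for each fixed number of replicas, the weak distance between the laws of the arrays $(W^i,T^{ij})_{i\ne j}$ and $(W'^i,T'^{ij})_{i\neq j}$ tends to zero. Then*
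$$\mathbb E\log\langle W\rangle\quad\text{and}\quad \mathbb E\frac{\langle T^{12}W^1W^2\rangle}{\langle W\rangle^2}$$
*differ from their primed versions by $o(1)$.*

*Proof.* Empirical averages over $m$ disjoint pairs of replicas approximate $\langle W\rangle$ and $\langle T^{12}W^1W^2\rangle$ within $O(m^{-1/2})$ in $L^1$. So the laws of this pair of variables and of its primed version approach each other. The inequalities $\langle\log W\rangle\le\log\langle W\rangle\le\langle W\rangle$ bound $\log\langle W\rangle$ in $L^2$. This gives uniform integrability and keeps the denominator away from zero in probability. ∎

## 3 The single-site value and its concavity

By Lemma 5, $\Psi$ is the expected log-partition function of a one-site cascade system. The recursion shows that it is unchanged when the grid is refined. Equations (2.2)–(2.4) give
$$|\Psi(w,h,q)-\Psi(w,h',q')|\le C\big(\|h-h'\|_{L^1}+\|q-q'\|_{L^1}+|q(1)-q'(1)|\big),\tag{3.1}$$
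where $C$ depends only on $\mathcal A$, $\beta$, and a bound for $q(1),q'(1)$.

Let $\mathcal Q_L=\{h\in\mathcal Q:\operatorname{tr}h(1)\le L\}$. Let $\mathcal P^L$ be $\mathcal P_\beta(\mu)$ with the supremum restricted to $\mathcal Q_L$. The restricted suprema are continuous in $q$ and increase with $L$. Since the set of trials $q$ is compact in $L^1$, the minimum defining $\mathcal P_\beta(\mu)$ is attained, and
$$\mathcal P^L\uparrow\mathcal P_\beta(\mu).\tag{3.2}$$

We also need continuity in the law. For $h\in\mathcal Q_L$ and bounded $q(1)$, Jensen's inequality gives $|\Psi-\log\sum e^w|\le C_L$. Hence $\nu\mapsto\Psi_\nu(h,q)$ is bounded and concave on the simplex over $\mathcal A$. It is therefore uniformly Lipschitz near the interior point $\mu$. If $\nu,\bar\nu$ are within a small distance $\delta$ of $\mu$ and $q(1)=D_{\bar\nu}$, it follows that
$$\sup_{h\in\mathcal Q_L}\Big\{\Psi_\nu(h,q)+\frac12(h,q)\Big\}\ge\mathcal P^L-C_L\delta.\tag{3.3}$$
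Here we compare $q$ with the trial equal to $(1-C\delta)q$ on $[0,1)$ and to $D_\mu$ at $1$.

### 3.1 A finite-dimensional inequality

**Lemma 7.** *Let $\mathcal B$ be finite, let $\eta$ be a log-concave random vector in $\mathbb R^{\mathcal B}$, and let $\nu$ be a positive probability vector. With $g\sim N(0,K)$ independent of $\eta$, the function*
$$\psi(K)=\min_w\Big\{\mathbb E\log\sum_be^{\eta_b+g_b+w_b}-\nu\cdot w\Big\}$$
*is concave on the positive semidefinite matrices.*

*Proof.* By continuity we may assume $K\succ0$. The objective is smooth, and it has positive definite Hessian and is coercive in $w$ modulo constants. Thus $\psi$ is smooth. Fix a minimizer $w$. The vector $Z=\eta+g+w$ has a smooth positive log-concave density $\rho$. Put
$$p_b(Z)=\frac{e^{Z_b}}{\sum_ce^{Z_c}},\qquad V=\nabla p=\operatorname{diag}p-pp^\top .$$
In this proof, brackets average the indices $b,c$ independently under $p$.

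*Second variation.* For symmetric $M$ and a vector $w'$, evaluate the objective at $K+tM$ and $w+t(w'-\frac12\operatorname{diag}M)$. Differentiation in $t$ applies the operator
$$\mathcal L=\tfrac12M\cdot\nabla^2+(w'-\tfrac12\operatorname{diag}M)\cdot\nabla$$
under the expectation. We have $\mathcal L\log\sum e^{Z_b}=w'\cdot p-\frac12p\cdot Mp$. Taking the gradient gives $\mathcal Lp=V(w'-Mp)$. A second application of $\mathcal L$ yields
$$\frac{d^2}{dt^2}\psi(K+tM)\Big|_{t=0}\le\inf_{w'}\mathbb E\big[(w'-Mp)\cdot V(w'-Mp)\big]-\frac12\mathbb E\operatorname{tr}(MVMV).\tag{3.4}$$
Let $\pi_b=\rho p_b$ be the joint density of $(Z,b)$. The infimum in (3.4) is the squared $L^2(\pi)$ distance from $F_b=(Mp)_b$ to the closed subspace $\mathcal V$ of functions $f(Z)+w'_b$. We bound this distance by duality, as in the $L^2$ proof of the Brascamp–Lieb inequality [3].

*Test functions.* For $u_b\in C_c^\infty$, set
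$$v_b=\nabla u_b-\langle\nabla u\rangle,\qquad (\delta v)_b=-\pi_b^{-1}\operatorname{div}(\pi_bv_b).$$
Suppose $\chi\in L^2(\pi)$ is orthogonal to every $\delta v$. Fix $b_0$ and put $\tilde\chi_b=\chi_b-\chi_{b_0}$. Then $\sum_b\operatorname{div}(\rho V_{cb}\nabla\tilde\chi_b)=0$ in distributions. The matrix $(V_{cb})_{b,c\ne b_0}$ is smooth and positive definite, so elliptic regularity makes $\tilde\chi$ smooth. Testing with $\omega^2\tilde\chi$, for a cutoff $\omega$, gives
$$\mathbb E\,\omega^2\langle|\nabla\tilde\chi-\langle\nabla\tilde\chi\rangle|^2\rangle\le4\,\mathbb E|\nabla\omega|^2\langle\chi^2\rangle .$$
Let $\omega\uparrow1$ with $\|\nabla\omega\|_\infty\to0$. Each $\tilde\chi_b$ is then constant, so $\chi\in\mathcal V$. Consequently the closure of the functions $\delta v$ contains $\mathcal V^\perp$.

*The estimate.* Let $J_b$ be the Jacobian of $v_b$. Two integrations by parts, together with $-\nabla^2\log\pi_b\succeq V$, give
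$$\mathbb E\langle(\delta v)^2\rangle\ge\mathbb E\langle v_b\cdot Vv_b+\operatorname{tr}J_b^2\rangle .$$
Differentiating $\langle v\rangle=0$ shows that $\langle J\rangle=-\langle v_b(e_b-p)^\top\rangle$. Moreover, $J_b-\langle J\rangle=\nabla^2u_b-\langle\nabla^2u\rangle$ is symmetric, so $\langle\operatorname{tr}J_b^2\rangle\ge\operatorname{tr}(\langle J\rangle^2)$. With $\kappa_{bc}=v_b\cdot(e_c-p)$, we obtain
$$\mathbb E\langle(\delta v)^2\rangle\ge\mathbb E\langle\kappa_{bc}^2+\kappa_{bc}\kappa_{cb}\rangle=\frac12\mathbb E\langle(\kappa_{bc}+\kappa_{cb})^2\rangle .$$
Put $\tilde M_{bc}=(e_b-p)\cdot M(e_c-p)$, so that $\langle\tilde M_{bc}^2\rangle=\operatorname{tr}(MVMV)$. Using $\langle v\rangle=0$ again,
$$\mathbb E\langle F\,\delta v\rangle=\mathbb E\langle v_b\cdot VM(e_b-p)\rangle=\frac12\mathbb E\langle(\kappa_{bc}+\kappa_{cb})\tilde M_{bc}\rangle .$$
Cauchy–Schwarz now gives $\operatorname{dist}(F,\mathcal V)^2\le\frac12\mathbb E\operatorname{tr}(MVMV)$. Hence the right side of (3.4) is nonpositive. ∎

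### 3.2 Absorbing the quadratic term

**Proposition 8.** *For $n$-step $q$ and a positive law $\nu$ on $\mathcal A$, the map $h\mapsto\Psi_\nu(h,q)$ is concave on $n$-step paths. Let $\nu$ be the averaged spin law of the one-site system with parameters $(w,p,q)$, and let $q'$ be its overlap path for $x$. Then, for every $n$-step $h$,*
$$\Psi_\nu(h,q)+\frac12(h,q')\le\Psi(w,p,q)-\nu(w)+\frac12(p,q').\tag{3.5}$$

*Proof.* Expand $|y-z|^2$ and apply Lemma 5 to the leaf factor $e^{-\beta|z(\gamma)|^2/2}$. Its recursion consists of concave quadratic functions. The tilted kernels are therefore Gaussian, with linear means and deterministic covariances. The marks of $\xi$ are unaffected. Thus
$$\Psi(w,h,q)=c(q)+\mathbb E\log\sum_{\gamma}\sum_{(x,y)\in\mathcal A}v_\gamma\exp\Big(w+\xi(\gamma)\cdot x+\beta\tilde z(\gamma)\cdot y-\frac12x\cdot h(1)x-\frac\beta2|y|^2\Big).$$
Here $\tilde z$ is jointly Gaussian, invariant in law under tree automorphisms, and independent of $\xi$ and the weights. The last two terms can be absorbed into $w$. This changes $\Psi_\nu$ by an affine function of $h$.

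Replace $v_\gamma$ by the unnormalized edge products, which adds a constant. At each vertex, keep the $m$ heaviest edges and list them in uniformly random order. The first $m$ Poisson arrival times, so ordered, have density $e^{-\max\tau_i}/m!$. Their logarithms $u_i$ have density proportional to
$$\exp\Big(\sum_iu_i-e^{\max_iu_i}\Big),$$
which is log-concave. Hence the vector whose $(\gamma,x,y)$ entry is the log-weight of $\gamma$ plus $\beta\tilde z(\gamma)\cdot y$ is log-concave.

The covariance of $\xi(\gamma)\cdot x$ is linear in $h$. Apply Lemma 7 with the product of $\nu$ and the uniform law on the leaves. By symmetry and convexity, the minimizing $w$ can be taken independent of the leaf. This proves concavity for the truncated tree.

As $m\to\infty$, the objectives increase to the untruncated one. They are continuous and uniformly coercive in $w$ modulo constants, so their minima converge. This proves the first assertion.

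For the second, $\nu=\nabla_w\Psi(w,p,q)$, so $w$ attains the infimum in $\Psi_\nu(p,q)$. Along the segment from $p$ to $h$, the concave function $\Psi_\nu$ lies below $\Psi(w,\cdot,q)-\nu(w)$, with equality at $p$. By (2.4), its initial slope is at most $-\frac12(h-p,q')$. This gives (3.5). ∎

## 4 Overlaps at a given level

Let $S(\sigma)\in\mathbb R^{N\times d}$ depend only on $\sigma$ and the root mark. Suppose $\max_\sigma|S|^2\le\kappa N$, where $\kappa$ depends on the root mark and $\mathbb E\kappa\le C_0$. Let $\mathcal D$ consist of the coordinate vectors of $\mathbb R^d$ and their pairwise sums. For $1\le j<n$ and $e\in\mathcal D$, attach new standard Gaussian marks $g_{j,e}\in\mathbb R^N$ at depth $j$. Add to the energy
$$\sum_{j,e}\theta_{j,e}Y_{j,e},\qquad Y_{j,e}=g_{j,e}(\gamma)\cdot Se.\tag{4.1}$$

**Lemma 9.** *Fix $n$ and $\epsilon>0$. Suppose that $\theta_{j,e}\ge\epsilon$ and $\mathbb E\langle|Y_{j,e}-\mathbb E\langle Y_{j,e}\rangle|\rangle=o(N)$ for all $j,e$. Then*
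$$\mathbb E\big\langle|N^{-1}(S^1)^\top S^2-q^S_\ell|\big\rangle\le Cn^{-1/2}+o(1),$$
*where $C$ depends only on $d$ and $C_0$.*

*Proof.* Fix $e$ and omit it from the notation. Put $s=Se$, $m_j=E_js$, and $m_n=s$. Regard $X_j$ as a function of the accumulated field multiplying $s$. Differentiating the recursion gives
$$\nabla X_j=m_j,\qquad\nabla^2X_j=\sum_{l=j+1}^n\zeta_lE_j\big[(m_l-m_{l-1})(m_l-m_{l-1})^\top\big]\succeq\frac1n\operatorname{Cov}_j(s).$$
Write $\Delta_j=e\cdot(q^S_{j+1}-q^S_j)e$. These numbers are nonnegative and have bounded sum.

*Conditional means.* Integration by parts under the tilted kernel gives
$$E_{j-1}Y_j=\theta_jE_{j-1}\big[\operatorname{tr}\nabla^2X_j+\zeta_j|m_j|^2\big]=\theta_jE_{j-1}\Big[|s|^2-\frac1n\sum_{l=j}^{n-1}|m_l|^2\Big].\tag{4.2}$$
For $j\le n-3$, subtracting two consecutive identities yields
$$E_j|m_{j+1}|^2=nE_j\big[Y_{j+2}/\theta_{j+2}-Y_{j+1}/\theta_{j+1}\big].$$
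By hypothesis, this variable is within $o(N)$ of its mean in $L^1$. It dominates $|m_j|^2$, and their difference has mean $N\Delta_j$. Therefore
$$\mathbb E\big\langle\big|N^{-1}|m_j|^2-e\cdot q_j^Se\big|\big\rangle\le2\Delta_j+o(1).$$
Polarization over $\mathcal D$ controls the whole matrix $N^{-1}(E_jS)^\top E_jS-q^S_j$.

*Conditional fluctuations.* The mean Hessian of a log-density is minus its Fisher information matrix. Applied in the variable $g_{j+1}$, this gives $\zeta_{j+1}\theta_{j+1}^2E_j\nabla^2X_{j+1}\preceq I$. So, for $j\le n-2$,
$$\|\operatorname{Cov}_j(s)\|\le E_j|m_{j+1}-m_j|^2+n^2\epsilon^{-2}.$$
Given $\ell=j$, each entry of $(S^1)^\top S^2-(E_jS)^\top E_jS$ is a sum of two terms of the form $(s-m_j)\cdot v$. In each, $|v|^2\le\kappa N$ and $v$ is conditionally independent of $s$. Such a term has mean absolute value at most $CN\sqrt{\Delta_j}+o(N)$.

Now average over $j$. The last two levels contribute $O(1/n)$, and Cauchy–Schwarz bounds the remaining contribution by $Cn^{-1/2}+o(1)$. ∎

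## 5 The upper bound

**Proposition 10.** *If $L>\beta^2\int(|x|^2+|y|^2)\,d\mu$, then $\limsup F_N\le\mathcal P^L$.*

*Proof.* Fix $\epsilon>0$ and an $n$-step trial $q$ with $q(1)=D_\mu$. Let $h\in\mathcal Q_L$ be $n$-step. On configurations of type $\mu_N$, use the energy
$$-\frac\beta2\big|y-\sqrt t\,Gx-\sqrt{1-t}\,z(\gamma)\big|^2+\sqrt{1-t}\,\xi(\gamma)\cdot x-\frac{1-t}2h(1)\cdot x^\top x+\sum_{j,e}\theta_{j,e}Y_{j,e}.$$
The rows of $z$ and $\xi$ are independent cascade fields with paths $q$ and $h$. The last sum is (4.1) with $S=x$. Let $\varphi(t,h,\theta)=N^{-1}\mathbb E\log Z$.

By (4.2), $|\partial_{\theta_{j,e}}\varphi|\le A|\theta_{j,e}|$ for a constant $A>0$ depending only on $\mathcal A$. Define
$$J(t,h,\theta)=\varphi(t,h,\theta)+\frac{1-t}2(h,q)-2A\sum_{j,e}(\theta_{j,e}-2\epsilon)^2 .$$
Let $M(t)$ be its maximum over $n$-step $h\in\mathcal Q_L$ and real $\theta$. The function $M$ is Lipschitz. Wherever it is differentiable, $M'$ equals $\partial_tJ$ at any maximizer.

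*Optimality in $\theta$.* At a maximizer, $4|\theta_{j,e}-2\epsilon|\le|\theta_{j,e}|$, so $\epsilon\le\theta_{j,e}\le3\epsilon$. In each coordinate, the second difference of $\varphi$ with step $s$ is at most $4As^2$. Thus (2.5), with $s=N^{-1/4}$, verifies the hypothesis of Lemma 9 uniformly in $t$.

*Optimality in $h$.* Let $a$ be as in Section 2.2. By (2.2), its overlap path $q^a$ belongs to $\mathcal Q_L$ for large $N$. We may therefore move $h$ toward $q^a$. For $t<1$, maximality and (2.4) give
$$(q^x-q,\ q^a-h)\ge0.\tag{5.1}$$

*The time derivative.* Put $R_{12}=N^{-1}(x^1)^\top x^2$ and $P_{12}=N^{-1}(a^1)^\top a^2$. The diagonal term in (2.3) is $o(N)$, because $N^{-1}x^\top x=D_{\mu_N}\to q(1)$. Hence
$$\partial_tJ=-\frac12\mathbb E\langle(R_{12}-q_\ell)\cdot P_{12}\rangle+\frac12(h,q^x-q)+o(1).$$
The overlap $R_{12}$ is bounded, and (2.2) bounds $\mathbb E\langle|P_{12}|^2\rangle$ independently of $n$. By Lemma 9 and Cauchy–Schwarz, replacing $R_{12}$ by $q^x_\ell$ costs at most $Cn^{-1/4}+o(1)$. Then (5.1) gives
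$$M'(t)\le-\frac12(q^x-q,\ q^a-h)+Cn^{-1/4}+o(1)\le Cn^{-1/4}+o(1).$$

*The endpoints.* The perturbation changes $\varphi$ by at most $Cn\epsilon^2$. Thus $M(1)\ge F_N-Cn\epsilon^2$.

At $t=0$, remove the perturbation and add $\sum_iw(\sigma_i)-N\mu_N(w)$, which vanishes on the type class. Dropping the type constraint increases $Z$, and the recursion then splits over the sites. Optimizing over $w$ gives
$$M(0)\le\sup_{h\in\mathcal Q_L}\Big\{\Psi_{\mu_N}(h,q)+\frac12(h,q)\Big\}+Cn\epsilon^2 .$$
Let $N\to\infty$ and then $\epsilon\to0$. Every trial is within $O(1/n)$ in $L^1$ of an $n$-step trial with the same endpoint. Letting $n\to\infty$ and using (3.1) finishes the proof. ∎

## 6 The cavity lower bound

We show that $\liminf F_N\ge\mathcal P^L$ for every fixed $L$.

### 6.1 Relaxing the type and choosing parameters

Fix a large $\Lambda$ and put $U(\nu)=-\Lambda|\nu-\mu|^2$, viewing laws on $\mathcal A$ as vectors. By (2.1),
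$$\Big|\frac1N\mathbb E\log\sum_\nu e^{NU(\nu)}Z_N(\nu)-F_N\Big|\le C\Lambda^{-1/3}+o(1).\tag{6.1}$$

Take $n$ large and $\epsilon=n^{-2}$. For $\sigma=(x,y)\in\mathcal A^N$, set $r=y-Gx$ and $S=(x,r)\in\mathbb R^{N\times2k}$. Then $|S|^2\le\kappa N$ with $\kappa=C(1+\|G\|^2)$. Use the energy
$$NU(\hat\mu(\sigma))-\frac\beta2|r|^2+\sum_\iota\theta_\iota Y_\iota,\qquad\theta_\iota\in[\epsilon,2\epsilon].$$
The observables $Y_\iota$ are of three kinds:

- the number of sites in each state of $\mathcal A$;
- the squares $|Se|^2$, for $e\in\mathcal D$;
- the variables $Y_{j,e}$ of (4.1).

Each is a sum over sites and has mean $O(N)$, so the perturbation changes the pressure by $O(1/n)$. Call the partition function $\mathcal Z_N$. The *bulk* is the same system on $N$ sites with entry variance $1/(N+1)$. Write $\mathcal Z_N'$ for its partition function. In this section, unmarked brackets refer to the bulk.

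The energy is quadratic in $r$. Replacing $Gx$ by $Gx+\Gamma$ therefore adds exactly
$$a\cdot\Gamma-\tfrac12(\Gamma B)\cdot\Gamma,\tag{6.2}$$
where
$$B=\beta I+O(\epsilon),\qquad|a-\beta r|\le C\epsilon\Big(|S|+\sum_{j,e}|g_{j,e}|\Big).$$
The function $X_j$ is $C\sqrt{\kappa N}$-Lipschitz in the depth-$j$ marks $g_j$. Cauchy–Schwarz and Gaussian concentration give $E_{j-1}e^{|g_j|^2/8}\le e^{C\kappa N}$. By Jensen's inequality, for each fixed $A$ and large $N$,
$$\mathbb E\langle|a-\beta r|^2\rangle\le CN/n^2,\qquad\mathbb E\langle e^{A|a|^2/N}\rangle\le C_A.\tag{6.3}$$

Put $\Delta_N(\theta)=\mathbb E\log\mathcal Z_{N+1}-\mathbb E\log\mathcal Z_N$. These increments are uniformly bounded, by (6.3) and the exact expressions (6.8) and (6.9) below. Averaging over uniform $\theta$ and telescoping gives
$$\liminf_N\mathbb E_\theta\Delta_N(\theta)\le\liminf_NF_N+C\Lambda^{-1/3}+C/n.$$
Integrating (2.5) over $\theta$ shows that each $Y_\iota/N$ concentrates in the bulk, outside a set of parameters of vanishing measure.

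For each $n$, we can thus choose $N\ge n$ and $\theta$ so that these concentration errors are as small as desired, Lemma 9 holds with total error $Cn^{-1/2}$, and
$$\Delta_N(\theta)\le\liminf F_N+C\Lambda^{-1/3}+C/n.\tag{6.4}$$
From now on, $o(1)$ refers to $n\to\infty$ along these choices, with $\Lambda$ and $L$ fixed.

Let $\bar\mu=\mathbb E\langle\hat\mu\rangle$. Convexity of the pressure in $\Lambda$ bounds $-\frac12\mathbb E\langle U\rangle$ by the difference of the pressures at $\Lambda/2$ and $\Lambda$. So (6.1) gives
$$\Lambda|\bar\mu-\mu|^2\le C\Lambda^{-1/3}+o(1).\tag{6.5}$$

Let $q$ and $p$ be the bulk overlap paths of $x$ and $\beta r$, with their last values raised to
$$q(1)=D_{\bar\mu},\qquad p(1)=\beta^2N^{-1}\mathbb E\langle r^\top r\rangle.$$
These paths are bounded and nondecreasing. The modified level has probability $1/n$. By Lemma 9, (6.3), and the concentration of the $Y_\iota$, the following differences tend to zero in $L^1(\mathbb E\langle\cdot\rangle)$:
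$$N^{-1}(x^1)^\top x^2-q_\ell,\qquad N^{-1}(a^1)^\top a^2-p_\ell,\tag{6.6}$$
$$\hat\mu-\bar\mu,\qquad N^{-1}x^\top x-q(1),\qquad N^{-1}a^\top a-p(1).\tag{6.7}$$

### 6.2 Evaluation of the increment

*Adding a site.* Give the new site the index $0$. Let $g^{\rm row},g^{\rm col}\in\mathbb R^N$ be the new row and column of the matrix, without $G_{00}$. Put
$$z=x^\top g^{\rm row},\qquad\xi=a^\top g^{\rm col}.$$
By (6.2), $\mathcal Z_{N+1}/\mathcal Z_N'=\langle\sum_{\sigma_0}W\rangle$, where
$$\begin{aligned}\log W={}&(N+1)U(\hat\mu(\sigma_0,\sigma))-NU(\hat\mu(\sigma))+\xi\cdot x_0-\tfrac12|g^{\rm col}|^2\,x_0\cdot Bx_0\\&-\tfrac\beta2|y_0-z-G_{00}x_0|^2+\Pi_0.\end{aligned}\tag{6.8}$$
The term $\Pi_0$ is the perturbation at the new site. It tends to zero in probability, because $n\epsilon\to0$. The second line of (6.8) is at most $C+C(\epsilon\sum|g^0_{j,e}|)^2$, where the $g^0_{j,e}$ are the fresh standard Gaussian marks of that site. Together with (6.3), this bounds $\mathbb E\langle W^2+\log^2W\rangle$.

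Given the bulk, $z$ and $\xi$ are independent Gaussian fields. By (6.6) and (6.7), their covariances on any fixed number of replicas approach those of cascade fields with paths $q$ and $p$. The difference involving $U$ is asymptotically
$$U(\bar\mu)+\nabla U(\bar\mu)\cdot(\delta_{\sigma_0}-\bar\mu).$$
Accordingly, define the bounded function
$$w(\sigma_0)=U(\bar\mu)+\nabla U(\bar\mu)\cdot(\delta_{\sigma_0}-\bar\mu)+\tfrac12x_0\cdot(p(1)-\beta I)x_0 .$$
Adjoin a uniform $\sigma_0$ to the bulk measure and apply Lemma 6. The comparison weight depends on the bulk replica only through its leaf. The bulk leaf weights form a cascade by Lemma 5. Hence
$$\mathbb E\log(\mathcal Z_{N+1}/\mathcal Z_N')=\Psi(w,p,q)+o(1).$$

*Restoring the variance.* To obtain $\mathcal Z_N$ from the bulk, add an independent Gaussian matrix $\tilde G$ with entry variance $1/(N(N+1))$. By (6.2), the logarithm of the resulting weight is
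$$a\cdot\tilde Gx-\tfrac12(\tilde GxB)\cdot\tilde Gx.\tag{6.9}$$
The second term is $-\frac\beta2\operatorname{tr}q(1)+o(1)$ in probability. The first is asymptotically a scalar cascade field with the nondecreasing path $p\cdot q$. The moment bounds follow from (6.3). Lemma 6 and the recursion give
$$\mathbb E\log(\mathcal Z_N/\mathcal Z_N')=\tfrac12(p(1)-\beta I)\cdot q(1)-\tfrac12(p,q)+o(1).$$

Since $\bar\mu(w)=U(\bar\mu)+\frac12(p(1)-\beta I)\cdot q(1)$, subtraction yields
$$\Delta_N(\theta)=U(\bar\mu)+\Psi(w,p,q)-\bar\mu(w)+\tfrac12(p,q)+o(1).\tag{6.10}$$

### 6.3 Self-consistency and conclusion

Let $\nu$ and $q'$ be the spin law and overlap path of the one-site system $(w,p,q)$. We claim that
$$|\nu-\bar\mu|+\|q'-q\|_{L^1}\to0.\tag{6.11}$$

Take any uniformly bounded matrices $f_0,\dots,f_{n-1}$, possibly depending on $n$, and regard them as a step function $f$. The sites of the enlarged system are exchangeable, so
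$$\mathbb E\big\langle f_\ell\cdot x_0^1(x_0^2)^\top\big\rangle_{N+1}=\mathbb E\big\langle f_\ell\cdot N^{-1}(x^1)^\top x^2\big\rangle_{N+1}+O(1/N).$$
By Lemma 6, the left side is $(f,q')+o(1)$. The same lemma shows that the first difference in (6.6) still vanishes after reweighting. Since $\ell$ remains uniform, the right side is $(f,q)+o(1)$.

Choose $f_j$ to be the unit matrix in the direction of $q'_j-q_j$. This gives $\|q'-q\|_{L^1}\to0$. Applying the same argument to indicators of $\sigma_0$ gives $\nu-\bar\mu\to0$, which proves (6.11).

Now combine (6.10) and (6.11) with Proposition 8. Uniformly over $n$-step $h\in\mathcal Q_L$,
$$\Delta_N(\theta)\ge U(\bar\mu)+\Psi_\nu(h,q)+\tfrac12(h,q)-o(1).$$
These paths approximate $\mathcal Q_L$ within $O(1/n)$ in $L^1$. Taking the supremum and using (3.3) and (6.5), we get
$$\Delta_N(\theta)\ge\mathcal P^L-C_L\Lambda^{-1/3}-o(1).$$
Compare this with (6.4). Letting $n\to\infty$ and then $\Lambda\to\infty$ gives $\liminf F_N\ge\mathcal P^L$.

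Proposition 10 and (3.2) now give $F_N\to\mathcal P_\beta(\mu)$. On the convex set $\{\|G\|\le3\}$, the function $\log Z_N$ is $C\sqrt N$-Lipschitz in the standardized entries. The complement of this set has exponentially small probability. Gaussian concentration and the Borel–Cantelli lemma complete the proof of Theorem 1. ∎

## 7 General energies and limiting profiles

A few rows of $Gx$ can carry a positive fraction of its squared norm. The quadratic penalty detects these rows, whereas weak convergence does not. We remove them by a union bound over their possible locations. The entries are Gaussian until Section 7.3.

### 7.1 Lipschitz functionals

Let $\mathcal U$ be $K$-Lipschitz for $\mathrm d$, and let $Z$ be the sum in Theorem 2. For $A,T\ge1$, let $Z^T$ be the same sum with the additional energy $-A\sum_i(|(Gx)_i|-T)_+^2$. We first show that, for fixed $A$,
$$\lim_{T\to\infty}\limsup_N\frac1N\mathbb E(\log Z-\log Z^T)=0.\tag{7.1}$$

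On $\{\|G\|\le3\}$, each $x$ has at most $\delta N$ fields of norm greater than $T$, where $\delta=C/T^2$. For $|I|=\lceil\delta N\rceil$, let $Z_I$ be $Z^T$ with the rows of $G$ in $I$ set to zero. On this event,
$$Z\le e^{K|I|}\sum_IZ_I.$$
The variables $\log Z_I$ have a common law. On $\{\|G\|\le3\}$ they are $C\sqrt N$-Lipschitz in the standardized entries, with $C$ independent of $T$. Concentration and a union bound give, for any fixed $I$,
$$\mathbb E\log Z\le\mathbb E\log Z_I+CN\sqrt{\delta\log(e/\delta)}+o(N).$$
The Gibbs measure of $Z_I$ is independent of the deleted rows. Restoring them and using Jensen's inequality gives $\mathbb E\log Z^T\ge\mathbb E\log Z_I-(K+CA)|I|$. This proves (7.1).

Let $\Gamma_{\beta,T}$ be the points of $\beta^{-1}\mathbb Z^k$ of norm at most $2T+1$. Set
$$Z_{\beta,T}=(2\pi\beta)^{-kN/2}\sum_{x\in\Sigma^N}\ \sum_{y\in\Gamma_{\beta,T}^N}\exp\Big(N\mathcal U(\hat\mu(x,y))-\frac\beta2|y-Gx|^2\Big).$$
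There are polynomially many types. By Theorem 1 and (2.1), $N^{-1}\mathbb E\log Z_{\beta,T}$ converges to the supremum in (1.1), restricted to laws on $\Sigma\times\Gamma_{\beta,T}$.

To compare this sum with $Z$, define
$$m_\pm(u)=(2\pi\beta)^{-k/2}\sum_{y\in\Gamma_{\beta,T}}\exp\Big(\pm K\min(1,|y-u|)-\frac\beta2|y-u|^2\Big).$$
Riemann summation gives $m_+\le e^{\epsilon_\beta}$ everywhere and $m_-\ge e^{-\epsilon_\beta}$ for $|u|\le2T$. Here $\epsilon_\beta\to0$ and is independent of $T$. For $|u|>2T$, the term $y=0$ gives $m_-(u)\ge e^{-A(|u|-T)^2}$, with $A$ depending only on $\beta,K,k$. Therefore
$$e^{-N\epsilon_\beta}Z^T\le Z_{\beta,T}\le e^{N\epsilon_\beta}Z.$$
Let $N\to\infty$ and then $T\to\infty$. By (7.1), every limit point of $N^{-1}\mathbb E\log Z$ is within $\epsilon_\beta$ of the full supremum in (1.1). Letting $\beta\to\infty$ proves the formula. Gaussian concentration gives almost sure convergence.

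Almost surely, for large $N$, all the laws $\hat\mu(x,Gx)$ lie in a fixed weakly compact set defined by a second-moment bound. Lipschitz functions are uniformly dense among the continuous functions on that set. This proves Theorem 2 for Gaussian entries.

### 7.2 Profiles

For $\mu_N\to\mu$ as in Theorem 1, let $e_N$ be the minimum of $N^{-1/2}|y-Gx|$ over configurations of type $\mu_N$. Then
$$0\le N^{-1}\log Z_N(\mu_N)+\frac\beta2e_N^2\le C,$$
with $C$ independent of $\beta$. Hence $\mathcal E(\mu)$ exists, and $e_N\to\sqrt{\mathcal E(\mu)}$ almost surely and in mean.

Match the rows of two types optimally and use $\|G\|\to2$. This gives
$$\big|\sqrt{\mathcal E(\mu)}-\sqrt{\mathcal E(\mu')}\big|\le3W_2(\mu,\mu'),$$
which defines the extension. Below we use a countable $W_2$-dense family of finitely supported laws on $[-1,1]^k\times\mathbb R^k$, so all almost sure statements hold simultaneously.

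If $\nu\in\mathcal S_k$, approximating it by such laws shows that $\mathrm d(\nu,\mathcal S_k(G_N))\to0$.

For the converse, let $e_{N,I}$ be defined like $e_N$, with the rows in $I$ omitted from the norm. Take $|I|=\lceil\delta N\rceil$. A minimizer can be chosen independently of those rows of $G$, so $\mathbb Ee_N\le\mathbb Ee_{N,I}+C_\mu\sqrt\delta$. Each $e_{N,I}$ is $C/\sqrt N$-Lipschitz in the standardized entries. By a union bound, almost surely,
$$\liminf_N\min_Ie_{N,I}\ge\sqrt{\mathcal E(\mu)}-C_\mu\sqrt{\delta\log(e/\delta)}.\tag{7.2}$$

Suppose $\hat\mu(x_N,Gx_N)\to\nu$ weakly along a subsequence. Then $\nu$ has finite second moment. Set to zero all fields above a threshold that increases sufficiently slowly. This changes $o(N)$ rows and makes the convergence hold in $W_2$.

Choose $\mu$ in the dense family with $W_2(\mu,\nu)<\eta$. Optimal matching gives a configuration of type $\mu_N$ whose normalized error outside the changed rows is at most $3\eta+o(1)$. Letting $\delta\to0$ in (7.2) yields $\sqrt{\mathcal E(\mu)}\le3\eta$. Since $\eta$ is arbitrary, $\mathcal E(\nu)=0$.

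Thus every point of $\mathcal S_k$ is a limit of profile points, and every subsequential limit lies in $\mathcal S_k$. The profiles eventually lie in a fixed compact set, so these two facts give Hausdorff convergence.

### 7.3 Bounded entries and trajectories

Consider $\mathcal U(\nu)=P(\nu(f_1),\dots,\nu(f_m))$, where $P$ is a polynomial and the $f_i$ are smooth and compactly supported. As a function of one standardized entry, $\log Z$ has first derivative $O(N^{-1/2})$ and third derivative $O(N^{-3/2})$.

Lindeberg replacement [5] therefore changes $\mathbb E\log Z$ by $O(\sqrt N)$. For bounded entries, the bounded-difference inequality gives exponential concentration of $N^{-1}\log Z$. Also, $\|G\|$ is almost surely bounded by a constant for large $N$. By the Stone–Weierstrass theorem, these functionals are dense on the corresponding compact set of laws. This completes the proof of Theorem 2.

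Apply Theorem 2 to large multiples of $\mathcal U$, with $\Sigma$ a fine net of $[-1,1]^k$. It follows that $\max_{\mathcal S_k(G_N)}\mathcal U$ has the same almost sure limit as for Gaussian entries. Now take $\mathcal U=-\mathrm d(\cdot,\nu)$ for a countable dense set of $\nu$. On a compact space, convergence of these distance functions is equivalent to Hausdorff convergence. This completes the proof of Theorem 3. ∎

*Proof of Corollary 4.* Every limit law of exact trajectories belongs to $\mathcal S_{T+1}$ and satisfies the closed constraints $x^{t+1}=f(y^t)$. This gives the upper bound.

Conversely, let $\nu\in\mathcal S_{T+1}$ satisfy the constraints. By Theorem 3, there are matrices $x$ with $\hat\mu(x,Gx)\to\nu$. Their columns satisfy $|x^{t+1}-f(Gx^t)|=o(\sqrt N)$. Since $f$ is Lipschitz and $\|G\|$ is bounded, the exact trajectory from $x^0$ stays within $o(\sqrt N)$ of these columns up to time $T$. Its average reward therefore tends to $\nu(\psi)$. ∎
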